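# The Computational Power of Interactive Recurrent Neural Networks with Prescribed Weights

Claude

*Autonomous unpublished manuscript*

Interactive recurrent neural networks are equivalent to interactive Turing machines when their weights are rational, and to interactive Turing machines with advice when all real weights are allowed. We determine their power for every set of weights in between. The networks are equivalent, up to polynomial slowdown, to machines that receive approximations of the weights and whose outputs, timing included, do not depend on the approximations received. We also characterize this power by the connected components of effectively closed sets, which gives a necessary and sufficient condition for super-Turing power. A single real weight contributes either its whole Turing degree or nothing. The first case holds for almost every real, and the second for a comeager set of reals. With two real weights, every countable Turing ideal occurs.

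## 1 Introduction

What a recurrent neural network can compute depends on the numbers available as its weights. The Boolean networks of McCulloch and Pitts (1943) are finite automata (Kleene, 1956). With a saturated-linear activation, rational weights give the power of Turing machines, and real weights give strictly more (Siegelmann & Sontag, 1994, 1995).

Cabessa and Siegelmann (2012) carried these results over to interactive computation, where a network translates an infinite input stream as it arrives. They identified rational and real networks with the interactive Turing machines of van Leeuwen and Wiedermann (2001), respectively without and with advice. Networks with evolving weights were later shown to have the same power as the real ones (Cabessa, 2012; Cabessa & Villa, 2014).

Several works examine the range between rational and arbitrary weights. Balcázar, Gavaldà, and Siegelmann (1997) and Cabessa and Strozecki (2023) obtained hierarchies based on Kolmogorov complexity. Cabessa and Finkel (2019), the closest to our setting, related the ω-languages of a network to the specific weights that it uses. In these works, an oracle is placed in a weight through a Cantor code designed for decoding. For arbitrary weights, Zenil and Hernández-Quiroz (2006) proposed a classification by Turing degrees.

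However, Cantor codes form a nowhere dense set of measure zero. A given weight need not be such a code, and a continuous system that must produce binary outputs may be unable to extract its digits. To our knowledge, the power of networks over an arbitrary set of weights has not been determined.

In this letter, we determine it in the model of Cabessa and Siegelmann (2012). Their two equivalences become the extreme cases of one theorem. The answer is not given by the Turing degrees of the weights. For instance, some field of weights of cardinality $2^{\aleph_0}$ adds nothing to the rationals, and some pair of weights has a power that no fixed advice function matches.

Sections 2 to 4 contain the definitions, and section 5 states the results. Sections 6 to 8 give the main proofs and credit the techniques that they borrow. Section 9 concludes.

## 2 Preliminaries

We write $\lambda$ for the empty word, $\subseteq$ for the prefix relation, and $s|t$ for the prefix of $s$ of length $t$. An *ω-translation* is a map $\{0,1\}^\omega\to\{0,1\}^{\le\omega}$. A function $f:\{0,1\}^*\to\{0,1\}^*$ is *monotone* if it preserves $\subseteq$. Its limit $f_\omega$ sends $s$ to the shortest finite or infinite word extending every $f(s|t)$. Such limits are called *continuous*, and *recursive continuous* if $f$ can be chosen recursive.

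Finite objects are coded by words, and sets and functions of finite objects by subsets of $\mathbb N$. As an oracle, a real is the set of rationals below it. A *Turing ideal* is a nonempty family $\mathcal J$ of subsets of $\mathbb N$ closed under joins and downward under $\le_T$. It is *principal* if it has the form $\{X:X\le_T Y\}$. Put
$$\operatorname{Tr}(\mathcal J)=\{f_\omega: f\text{ is monotone and }f\in\mathcal J\}.$$
This class determines $\mathcal J$: a set lies in $\mathcal J$ iff the constant translation whose value is its characteristic sequence lies in $\operatorname{Tr}(\mathcal J)$.

We give $\mathbb R^d$ the maximum norm, with open balls $B(q,\rho)$. A set is *effectively closed* if its complement is the union of a recursively enumerable (r.e.) family of balls with rational centers and radii. It is *effectively compact* if it is also bounded. The finite covers of such a set by rational balls are r.e., since one can wait until they cover a fixed closed cube together with balls of the complement. These notions and this fact relativize to any oracle.

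A point is *generic* (that is, 1-generic) if it is on the boundary of no effectively closed set. There are countably many such boundaries, each nowhere dense, so generic points form a comeager set.

A *reader* is a pair of total recursive functions $\Phi:\{0,1\}^*\times\mathbb Q^d\to\{0,1\}^*$ and $p:\mathbb N\to\mathbb N$. It *reads $h$ from* $w\in\mathbb R^d$ if
$$\Phi(x,q)=h(x)\quad\text{for all }x\text{ and all }q\in\mathbb Q^d\text{ with }\|q-w\|<2^{-p(|x|)}.$$
We then call $h$ *$w$-readable*. The required precision must thus be known in advance. This is a form of the metric truth-table reducibility of McNicholl and Rute (see Kihara, 2019). For $W\subseteq\mathbb R$, put
$$\mathcal I(w)=\{X:X\le_T h\text{ for some $w$-readable }h\},\qquad \mathcal I(W)=\bigcup_w\mathcal I(w),$$
where $w$ ranges over finite tuples from $W$, including the empty one. Both are Turing ideals, because two readers can be combined by taking the finer precision.

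Every $X\subseteq\mathbb N$ is readable from its Cantor code
$$r_X=\sum_{n\ge0}(2\chi_X(n)+1)\,4^{-n-1},$$
since the codes of sets that first differ at $n$ are more than $4^{-n-1}$ apart.

The *domain* of a reader is the set of points from which it reads some function. Part A of the next lemma is standard (compare Kihara, 2019, fact 1).

**Lemma 1.**

*A. The domain $D$ of a reader is effectively closed.*

*B. The reader reads the same function from all points of a connected set $C\subseteq D$. If $C$ contains a rational point, this function is recursive. In particular, only recursive functions are readable from generic points.*

*C. If $R$ is a tuple of rational functions over $\mathbb Q$ defined at $w$, every $R(w)$-readable function is $w$-readable.*

**Proof.** Write $\rho_x=2^{-p(|x|)}$. The complement of $D$ is the union of the sets $B(q,\rho_x)\cap B(q',\rho_x)$ with $\Phi(x,q)\ne\Phi(x,q')$, which proves A.

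If two points of $D$ are at distance less than $\rho_x$, some rational point is within $\rho_x$ of both. The value read at $x$ is therefore locally constant on $D$, hence constant on $C$. If $q\in C$ is rational, the function read is $\Phi(\cdot,q)$. A generic point of $D$ lies in a ball contained in $D$. This proves B.

For C, note that $R$ is Lipschitz near $w$. Use $\Phi(x,R(q))$, with a default value where $R$ is undefined, and increase $p$ by a constant. ∎

## 3 Interactive Computation

**3.1 Traces and Translations.** At each time step, an interactive device $\mathcal D$ receives one bit and emits $0$, $1$, or $\lambda$. Its *trace* $\tau_{\mathcal D}(x)$ is the word emitted during the first $|x|$ steps on an input beginning with $x$. The trace is monotone, and the device *realizes* its limit.

We say that $\mathcal D'$ *simulates $\mathcal D$ with polynomial slowdown* if both realize the same translation and, for some polynomial $T$,
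$$\tau_{\mathcal D}(s|t)\subseteq\tau_{\mathcal D'}(s|T(t))\quad\text{for all }s,t.$$

**3.2 Stable Machines.** An *interactive Turing machine* (ITM) is such a device driven by a multitape Turing program. It may record the input with one head and consult it with another, since ordinary tapes simulate multihead tapes in real time (Fischer, Meyer, & Rosenberg, 1972). A machine *with advice* (ITM/A) also has a function $\alpha:\mathbb N\to\{0,1\}^*$. At step $t$, it may have $\alpha(m)$ written on a special tape, for any $m\le t$.

An advice function *approximates* $w\in\mathbb R^d$ if each $\alpha(m)$ is the binary code of a vector $a_m\in\mathbb Z^d$ with $\|2^{-m}a_m-w\|<2^{-m}$. This is the usual way of presenting a real to a machine (Ko, 1991). A program is a *$w$-stable machine* if its trace is the same for all advice functions approximating $w$. Since the condition is on the trace, it covers the times of emission as well as the emitted bits.

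To obtain stability, we run subroutines under a *clock*. This is a timer, independent of the advice, that runs in parallel and outlasts the subroutine and its cleanup for every approximating advice function. The result is used only when the timer expires.

## 4 Interactive Recurrent Neural Networks

We use the networks of Cabessa and Siegelmann (2012). Let $\sigma(z)=\min(1,\max(0,z))$. An *interactive recurrent neural network* (IRNN) receives bits $u(0),u(1),\dots$ and has finitely many neurons, initially zero, which obey
$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}x_j(t)+b_iu(t)+c_i\Big).$$
Two neurons $y_d,y_v$ must take values in $\{0,1\}$ at all times and on all inputs. At step $t$, the network emits $y_d(t)$ if $y_v(t)=1$, and $\lambda$ otherwise. Requiring only that the outputs avoid $(1/3,2/3)$ would give the same power, since a further neuron $\sigma(3y-1)$ makes such an output binary.

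For $W\subseteq\mathbb R$, an IRNN[$W$] is an IRNN whose weights and biases belong to $\mathbb Q\cup W$. We call $W$ *super-Turing* if some IRNN[$W$] realizes a translation that no ITM realizes.

## 5 The Computational Power of Networks with Prescribed Weights

**5.1 The Rational and Real Cases.** We first recall the result to be extended.

**Theorem 1** (Cabessa & Siegelmann, 2012). *IRNN[$\mathbb Q$]s and ITMs realize exactly the recursive continuous ω-translations. IRNN[$\mathbb R$]s and ITM/As realize exactly the continuous ones. In particular, $\mathbb R$ is super-Turing.*

**5.2 The General Case.** Our main result makes no assumption on the weights.

**Theorem 2.** *For every $W\subseteq\mathbb R$ and every ω-translation $\psi$, the following are equivalent:*

*A. Some IRNN[$W$] realizes $\psi$.*

*B. Some $w$-stable machine realizes $\psi$, for a tuple $w$ from $W$.*

*C. $\psi$ is the limit of a monotone $w$-readable function, for a tuple $w$ from $W$.*

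*D. $\psi\in\operatorname{Tr}(\mathcal I(W))$.*

*Moreover, the devices in A and B simulate each other with polynomial slowdown.*

**Proof.** Combine propositions 1, 2, and 3 of section 6. ∎

For $W=\mathbb Q$, the advice can be computed and readable means recursive. For $W=\mathbb R$, Cantor codes make every set readable. Since every interactive device realizes a continuous translation, these two cases give theorem 1.

The next result describes $\mathcal I(w)$ geometrically. What a network can learn about its weights is the connected component in which they lie.

**Theorem 3.** *Let $P\subseteq\mathbb R^d$ be effectively compact and let $w\in P$. There is a set $S(P,w)$ such that the connected component of $w$ in $P$ is effectively closed relative to $X$ iff $S(P,w)\le_T X$. Furthermore,*
$$\mathcal I(w)=\{X:X\le_T S(P,w)\text{ for some effectively compact }P\ni w\}.$$
*Hence $W$ is super-Turing iff some effectively compact set has a component that contains a tuple from $W$ and is not effectively closed.*

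**Proof.** The first two assertions are propositions 5 and 6 of section 7. The last follows from them and theorem 2. ∎

Call a real $r$ *exposed* if $\{r\}$ is a component of an effectively closed subset of $\mathbb R$. Equivalently, some r.e. family of rational open intervals misses $r$ but comes arbitrarily close to it on both sides.

**Theorem 4.** *If $r$ is exposed, IRNN[$\{r\}$]s realize exactly the limits of monotone functions recursive in $r$. Otherwise they realize exactly the recursive continuous translations. The reals that are not exposed form a comeager set of Hausdorff dimension zero. Thus the reals $r$ for which $\{r\}$ is super-Turing form a meager set of full measure.*

**Proof.** Every $r$-readable function is recursive in $r$. Suppose that $\{r\}$ is a component of an effectively closed set $P$, which we may take bounded. By theorem 3, $\{r\}$ is effectively compact relative to $S(P,r)$. This oracle can therefore enumerate the rational open intervals containing $r$, so $r\in\mathcal I(r)$.

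If $r$ is not exposed, its component in the domain of any reader that reads from $r$ is a nondegenerate interval. By lemma 1B, the function read is recursive. Theorem 2 now gives the first two assertions.

Generic reals are not exposed, and rationals are. If $r$ is irrational and not a Liouville number, there is an integer $k\ge1$ such that
$$|r-a/b|\ge b^{-k}\qquad(a\in\mathbb Z,\ b\ge2).\tag{5.1}$$
For fixed $k$, these inequalities define an effectively closed set without rational points, so $r$ is exposed. Finally, the Liouville numbers have Hausdorff dimension zero (Oxtoby, 1980, chap. 2), and only countably many reals are recursive. ∎

The known polynomial correspondence between a Cantor-coded weight and its digits also extends to all reals outside a set of dimension zero.

**Corollary 1.** *If $r$ is irrational and not Liouville, then IRNN[$\{r\}$]s and ITMs with advice $m\mapsto\lfloor2^mr\rfloor$ simulate each other with polynomial slowdown.*

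**Proof.** This advice approximates $r$, so any $r$-stable machine can use it. Conversely, for $m\ge1$, equation 5.1 gives $\lfloor2^mq\rfloor=\lfloor2^mr\rfloor$ whenever $|q-r|<2^{-km}$. Replace each query at $m$ by a wait of $km$ steps and a clocked query at $km$. The resulting machine is $r$-stable and polynomially slower. Apply theorem 2. ∎

A second weight changes the picture.

**Theorem 5.** *The classes of translations realized by IRNN[$W$]s are exactly the classes $\operatorname{Tr}(\mathcal J)$, where:*

*A. $\mathcal J$ ranges over principal ideals, as $W$ ranges over singletons.*

*B. $\mathcal J$ ranges over countable ideals, as $W$ ranges over sets of at most two reals, or over all countable sets.*

*C. $\mathcal J$ ranges over all ideals, as $W$ ranges over all sets of reals.*

**Proof.** Part A follows from theorem 4 and $\mathcal I(r_Y)=\{X:X\le_TY\}$. If $W$ is countable, there are countably many tuples and readers, so $\mathcal I(W)$ is countable. Proposition 7 of section 8 gives the converse in B. For C, take $W=\{r_X:X\in\mathcal J\}$. Every $X\in\mathcal J$ is then readable, and everything readable is recursive in a finite join of members of $\mathcal J$. ∎

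Any countable set of weights can thus be replaced by two weights of exactly the same power, and in general not by one. For example, there are two reals whose networks realize precisely the limits of arithmetical monotone functions. No fixed advice function gives this class, since a fixed advice function yields a principal ideal.

Finally, neither the cardinality of $W$ nor the power of its proper subsets decides whether it is super-Turing.

**Theorem 6.**

*A. Some subfield of $\mathbb R$ of cardinality $2^{\aleph_0}$ is not super-Turing.*

*B. For every continuous $\psi$ and every $d\ge2$, there are $d$ reals over which a network realizes $\psi$, although no $d-1$ of them form a super-Turing set.*

**Proof.** Given a comeager subset of each $\mathbb R^n$, Mycielski's theorem provides a Cantor set $E$ all of whose tuples of distinct elements lie in these subsets (Kechris, 1995, theorem 19.1). Apply it to the generic points. By lemma 1, only recursive functions are readable from tuples in $\mathbb Q(E)$. This proves A.

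For B, write $\psi=f_\omega$, let $X$ code $f$, and consider the hyperplane $w_1+\dots+w_d=r_X$. Deleting any one coordinate maps it homeomorphically onto $\mathbb R^{d-1}$. By Baire's theorem, it contains a point $w$ for which all $d$ deletions are generic. By lemma 1C, $X$ is $w$-readable. Lemma 1B and theorem 2 complete the proof. ∎

## 6 IRNN[W]s and Stable Machines

We now prove theorem 2. Fix a tuple $w\in\mathbb R^d$.

**Proposition 1.** *A translation is realized by a $w$-stable machine iff it is the limit of a monotone $w$-readable function, iff it belongs to $\operatorname{Tr}(\mathcal I(w))$.*

**Proof.** Let $\mathcal M$ be $w$-stable. For rational $q$, let $\alpha_q(m)$ code a nearest integer vector to $2^mq$, with ties broken downward. If $\|q-w\|<2^{-t-1}$, then $\alpha_q$ agrees for $m\le t$ with an advice function approximating $w$. Hence running $\mathcal M$ on $x$ with advice $\alpha_q$ reads its trace, with $p(t)=t+1$. So the first condition implies the second, which clearly implies the third.

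Now let $f\le_T h$ be monotone, and let $(\Phi,p)$ read $h$ from $w$. A machine computes $f(s|0),f(s|1),\dots$ by the oracle algorithm and emits the successive extensions. It answers an oracle question $h(x)$ as follows. Put $m=p(|x|)$, and fix an integer $R>\|w\|+1$. The machine tabulates $\Phi(x,q)$ for the finitely many $q\in2^{-m}\mathbb Z^d$ of norm at most $R$, and waits $m$ steps. It then queries $\alpha(m)$ and looks up the answer, under a clock depending only on $x$. For every approximating advice function, the answer is $h(x)$ and arrives at the same time. The machine is therefore $w$-stable. ∎

The next proof uses the truncation argument of Siegelmann and Sontag (1994).

**Proposition 2.** *An IRNN whose irrational weights are among the coordinates of $w$ is simulated with polynomial slowdown by a $w$-stable machine.*

**Proof.** Let $L\ge2$ bound the absolute values of the weights. Simulate the network with weights accurate to $2^{-m}$, rounding activations down to multiples of $2^{-m}$. Since $\sigma$ is 1-Lipschitz and activations lie in $[0,1]$, the maximal error $e_t$ satisfies
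$$e_0=0,\qquad e_{t+1}\le NLe_t+(N+3)2^{-m}.$$
There is thus an integer $k\ge1$ such that $m=kt$ gives $e_t<1/2$. Rounding then recovers the binary values $y_d(t),y_v(t)$ exactly.

In stage $t$, the machine waits $kt$ steps, queries $\alpha(kt)$, and carries out this simulation on $s|t$ under a polynomial clock. When the clock expires, it emits the symbol that the network emits at step $t$. Neither the symbol nor its timing depends on the advice. ∎

For the converse, a *circuit* means a layered feedforward circuit of gates $\sigma(\ell)$, where $\ell$ is a rational affine form. Values in $[0,1]$ can be copied from layer to layer. If $e$ is Boolean and $M$ bounds $\ell$, then
$$\sigma\big(\ell-M(1-e)\big)=e\,\sigma(\ell).\tag{6.1}$$
We need the following version of the construction of Siegelmann and Sontag (1995).

**Lemma 2.** *The configurations of a multitape machine that receives one letter of a finite alphabet per step can be coded in finitely many registers with values in $[0,1]$, so that the initial code is zero and one step is computed by a circuit of depth 5. The finite control is coded by Boolean registers.*

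**Proof.** Keep the scanned symbols in the finite control and split each tape into two stacks. A step then makes at most one push or pop on each stack. Code a stack $a_1a_2\dots a_n$ over $\{1,\dots,k\}$ by $z=\sum_i2a_ib^{-i}$, where $b=2k+2$. The gate $\sigma(bz-2a+1)$ equals 1 if the stack is nonempty with top symbol at least $a$, and 0 otherwise.

The first layer makes these tests. The next two compute, in disjunctive normal form, the new control and a Boolean flag for each possible stack operation. The fourth applies equation 6.1 to the candidates $z$, $bz-2a$, and $(z+2a)/b$. The fifth adds them. ∎

A network cannot extract binary digits correctly from every real, because that operation is discontinuous. We extract digits from $2d+1$ shifted copies of the weights, let some copies fail, and take a majority. Shifted copies have served this purpose in feedforward circuits (Daskalakis, Goldberg, & Papadimitriou, 2009; Fearnley, Goldberg, Hollender, & Savani, 2023). A Turing machine driving analog registers is also used by Abadie, Hutter, and Bölcskei (2026), for function approximation.

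**Proposition 3.** *Every $w$-stable machine is simulated with polynomial slowdown by an IRNN whose weights are rational, apart from $d$ biases $w_1,\dots,w_d$.*

**Proof.** Let $g(x)$ be the symbol emitted by the machine at step $|x|$ on input $x$, coded by a data bit and a validation bit. The first paragraph of the proof of proposition 1 gives a polynomial-time function $G$ with
$$G(x,q)=g(x)\quad\text{whenever }\|q-w\|<2^{-|x|-1}.\tag{6.2}$$
Put $v_i=(w_i-\lfloor w_i\rfloor)/2\in[0,1/2)$. We first describe a system that works in rounds.

*The system.* It consists of a controller, workers $E_0,\dots,E_{2d}$, and registers $\varepsilon,z_{ij},b_{ij},y_d,y_v$, where $1\le i\le d$ and $0\le j\le2d$. The controller and the workers are machines coded as in lemma 2. The controller receives and records seven input bits per round, and receives nothing else. In each round, it raises the flag of at most one of these commands:

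| Command | Effect, for all $i,j$ |
|---|---|
| LOAD | $z_{ij}\leftarrow v_i$, $\varepsilon\leftarrow1$, and all worker registers become 0 |
| HALVE | $\varepsilon\leftarrow\varepsilon/2$ |
| SHIFT | $z_{ij}\leftarrow\sigma(z_{ij}+j\varepsilon/(2d+1))$ |
| TEST | $b_{ij}\leftarrow\sigma(2z_{ij}-1)$ |
| DOUBLE | $b_{ij}\leftarrow\sigma(2b_{ij})$ |
| DIGIT | $z_{ij}\leftarrow\sigma(2z_{ij}-b_{ij})$, and $E_j$ receives $(b_{1j},\dots,b_{dj})$ |
| BIT(0), BIT(1) | every worker receives the indicated bit |
| RUN | every worker starts computing |
| VOTE | each of $y_d,y_v$ becomes $\sigma(\sum_j o_j-d)$, where $o_j$ is the corresponding answer register of $E_j$ |

Unless a command changes them, $\varepsilon,z_{ij},b_{ij}$ keep their values. In rounds without VOTE, $y_d$ and $y_v$ become zero.

A worker records the DIGIT messages as the binary digits of a vector $\tilde v$, and the BIT messages as a word $x$. After RUN, it computes $G(x,\lfloor w\rfloor+2\tilde v)$ and holds the result in two answer registers. If it receives a non-Boolean digit, we assume nothing about its registers except that they lie in $[0,1]$.

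The controller follows procedure 1, where the polynomial $T$ bounds the running time of a worker on Boolean data.

```
Procedure 1
  for t = 1, 2, 3, ...
    n ← t + 2
    LOAD; HALVE n times; SHIFT
    repeat n times
      TEST; DOUBLE n + 2d times; DIGIT
    send s|t by BIT commands
    RUN; wait T(t) rounds; VOTE
```

*Correctness.* Fix a stage $t$, and put $\delta=2^{-n}/(2d+1)$. After SHIFT, $z_{ij}$ holds $\zeta_{ij}=v_i+j\delta<1$. Call $j$ *good* if $\zeta_{ij}\bmod2^{-n}\ge\delta$ for every $i$. For a fixed $i$, these residues are equally spaced, so exactly one $j$ violates the inequality. At least $d+1$ indices are therefore good.

Let $j$ be good. Suppose that after $k<n$ DIGIT commands, $z_{ij}$ is the fractional part of $2^k\zeta_{ij}$. If $z_{ij}<1/2$, then TEST gives $b_{ij}=0$, and doubling preserves this. Otherwise TEST gives
$$b_{ij}=2^{k+1}\big(\zeta_{ij}\bmod2^{-k-1}\big)\ge\zeta_{ij}\bmod2^{-n}\ge\delta.$$
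Since $2^{n+2d}\delta\ge1$, the doublings bring $b_{ij}$ to 1. In both cases the next digit is exact, and the supposition holds for $k+1$.

A good worker thus receives the first $n$ digits of each $\zeta_{ij}$. As $v_i\le\zeta_{ij}<v_i+2^{-n}$, its vector satisfies $\|\tilde v-v\|<2^{-n}$. By equation 6.2, it answers $g(s|t)$.

Each vote therefore adds $2d+1$ numbers in $[0,1]$, at least $d+1$ of which equal the correct bit. The sum is at least $d+1$ if that bit is 1, and at most $d$ if it is 0. So the vote is exact. The other workers cannot affect the controller, and the next LOAD clears them. The system emits $g(s|1),g(s|2),\dots$, and stage $t$ takes polynomially many rounds.

*The network.* A round is computed by a circuit of depth 7 from the registers, the seven input bits, and the constants $2v_i$. Indeed, conditional assignments take two layers by equation 6.1. A worker takes one layer to mask the $b_{ij}$ outside DIGIT rounds, five for its step, and one for the reset.

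Make each gate a neuron, and feed the seventh layer back to the first. A delay line holds the last seven input bits. Let a neuron of bias 1 feed a neuron of bias $w_i$ with weight $-\lfloor w_i\rfloor$. The latter equals $2v_i$ from time 2 on. Another neuron, of bias 1 and fed by the same neuron with weight $-1$, fires only at time 1. Its pulse is delayed and sent around a ring of seven neurons.

Using this ring and equation 6.1, we hold layer $k$ at zero except at times $7r+k$ with $r\ge1$. The network then performs one round every seven steps. Its outputs are zero except for the votes, so they are always binary. ∎

Some authors, including Cabessa and Strozecki (2023), use discontinuous output units. The same tools settle that variant and show that it behaves differently.

**Proposition 4.** *Suppose that $y_d,y_v$ have no outgoing connections and use the activation $\theta$, equal to 1 on $[0,\infty)$ and 0 elsewhere. Then networks with weights in $\mathbb Q\cup W$ realize exactly $\operatorname{Tr}(\mathcal J)$, where $\mathcal J$ is the Turing ideal generated by $W$.*

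**Proof.** All activations lie in the finitely generated field $\mathbb Q(w)$, where $w$ lists the irrational weights. Equality is decidable in this field, and the sign of a nonzero element is found by approximating $w$. The trace is therefore recursive in $w$.

Conversely, let $f$ be monotone and recursive in a tuple $w$ of irrationals, and define $v$ as above. An ITM with advice $m\mapsto\lfloor2^mv\rfloor$ realizes $f_\omega$. Its symbol at step $t$ is computable from $s|t$ and the unique closed dyadic cube of side $\varepsilon=2^{-t}$ containing $v$.

In stage $t$, a controller runs through all such cubes $z+[0,\varepsilon]^d$ in $[0,1]^d$. It builds $z$ and $\varepsilon$ in registers by halvings and additions, and obtains
$$\Delta=\sigma\Big(\sum_i\big(\sigma(z_i-v_i)+\sigma(v_i-z_i-\varepsilon)\big)\Big).$$
This value vanishes only for the cube containing $v$. If the machine would emit a bit $\beta$ for the current cube, the controller presents $\beta$ and raises a flag $e$ for one round. The outputs $y_d=\theta(\beta-1)$ and $y_v=\theta(e-1-\Delta)$ emit exactly the required bits. ∎

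## 7 Weights and Connected Components

This section proves theorem 3. Let $P$ be effectively compact, let $w\in P$, and let $C$ be the component of $w$ in $P$.

A *splitting* of $P$ is a pair $(U,V)$ of nonempty finite unions of rational balls, with disjoint closures, such that $P\subseteq U\cup V$. The splittings are r.e., so we can list them recursively as $(U_n,V_n)$. Define
$$S=S(P,w)=\{n:w\in U_n\}.$$

**Proposition 5.** *$C$ is effectively closed relative to $X$ iff $S\le_T X$.*

**Proof.** By connectedness, $C\subseteq U_n$ if $n\in S$, and $C\subseteq V_n$ otherwise. If $C$ is effectively closed relative to $X$, both inclusions are r.e. in $X$, so $S\le_TX$.

In a compact metric space, two distinct components are separated by a clopen set (Nadler, 1992, theorem 5.2). Given $v\in P\setminus C$, we can thus partition $P$ into two compact sets containing $w$ and $v$, respectively. They are at positive distance, so some splitting has $w\in U_n$ and $v\in V_n$. Hence
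$$C=P\setminus\bigcup_{n\in S}V_n,$$
which is effectively closed relative to $S$. ∎

**Proposition 6.** *Every $S(P,w)$ is $w$-readable, and every $w$-readable function is recursive in some $S(P,w)$.*

**Proof.** If $\|q-w\|$ is less than half the distance between $U_n$ and $V_n$, then $n\in S$ iff $q$ is closer to $U_n$ than to $V_n$. These distances are computable rationals, so $S$ is $w$-readable.

Let $(\Phi,p)$ read $h$ from $w$. Take for $P$ the intersection of its domain with a closed rational cube containing $w$. By lemma 1, $P$ is effectively compact, and $h$ is read from every point of $C$.

Given $x$, put $\rho=2^{-p(|x|)}$. By proposition 5, we can use $S$ to search for a finite cover of $C$ by rational balls $B(q_i,\rho)$ such that all values $\Phi(x,q_i)$ agree. Such a cover exists, because $\Phi(x,q)=h(x)$ whenever $B(q,\rho)$ meets $C$. Any such cover has a ball containing $w$, so the common value is $h(x)$. Thus $h\le_TS$. ∎

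## 8 Pairs of Weights and Turing Ideals

It remains to realize each countable ideal by a point of the plane. We alternate between coding a member of the ideal and dealing with a reader, following the pattern of Spector's (1956) exact pair construction. Kihara and Pauly (2014) realize countable ideals by enumeration degrees in a similar way. Our difficulty is that the remaining candidates must form a connected planar set after each infinite set has been coded. We achieve this with the crooked patterns of Bing's (1948) pseudo-arc, whose truth-table degrees were studied by Kihara (2019).

For integers $a<b$, define a walk $Z(a,b)$ with steps $\pm1$. If $b-a\le2$, it goes straight from $a$ to $b$. Otherwise it follows $Z(a,b-1)$, then $Z(a+1,b-1)$ backward, and then $Z(a+1,b)$. By induction, all its intermediate values lie strictly between $a$ and $b$.

Put $N_0=3$. If $Z(0,N_n)=(z_0,\dots,z_l)$, put $N_{n+1}=2l$. Define $\kappa_n:[0,N_{n+1}]\to[0,N_n]$ by $\kappa_n(2k)=z_k$ and linear interpolation. This map is onto and $\frac12$-Lipschitz, and takes integer values only at even integers. A *block* is an interval $[a,b]$ with integers $a<b$.

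**Lemma 3.** *Let $K\subseteq[0,N_{n+1}]$ be a block, and let $A$ be a block in the interior of $\kappa_n(K)$. Then the interior of $K$ contains two disjoint blocks that $\kappa_n$ maps onto $A$.*

**Proof.** Consider a segment of some $Z(a,b)$ with end values $a',b'$ in either order, where $b'-a'\ge3$, and with all intermediate values strictly between them. We claim that it contains two disjoint segments, each visiting both $a'+1$ and $b'-1$.

We use induction on $b-a$. The claim is vacuous for $b-a\le2$. If the segment lies within one of the three pieces of the walk, the induction hypothesis applies. Otherwise a junction of the pieces is an intermediate point.

If this is the first junction, of value $b-1$, then $b'=b$, so the segment reaches the end of the walk. The second junction, of value $a+1$, is then intermediate too, which forces $a'=a$. The case of the second junction is symmetric. The segment is therefore the whole walk, and its first and third pieces prove the claim.

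Now write $A=[a'+1,b'-1]$. Choose two points of $K$ with values $a'$ and $b'$, as close together as possible. The claim applies between them. In each of the two resulting segments, choose two points with values $a'+1$ and $b'-1$, again as close as possible. They bound a block mapped onto $A$. Both blocks lie strictly between the first two points, because $a',b'\notin A$. ∎

We next place these intervals in the plane. Extend $\kappa_n$ continuously to $\mathbb R$ by constants. Starting with $H_0=\mathrm{id}$ and $L_0=1$, define
$$\eta_n=\frac{2^{-n}}{8L_n},\qquad\delta_n=\frac{\eta_n}{2L_nN_{n+1}},\qquad L_{n+1}=\frac{2L_n}{\delta_n},$$
$$H_{n+1}(x,y)=H_n(\kappa_n(x)+y,\ \delta_nx).$$
The inner map has inverse $(x,y)\mapsto(y/\delta_n,\ x-\kappa_n(y/\delta_n))$. By induction, $H_n$ is a bijection of $\mathbb R^2$, and both $H_n$ and its inverse are $L_n$-Lipschitz. Both act recursively on $\mathbb Q^2$, uniformly in $n$.

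A *thread* is a sequence $\xi$ with $\xi_n\in[0,N_n]$ and $\kappa_n(\xi_{n+1})=\xi_n$. For a thread,
$$\|H_{n+1}(\xi_{n+1},0)-H_n(\xi_n,0)\|\le L_n\delta_nN_{n+1}=\eta_n/2.$$
Since $\eta_{n+1}\le\eta_n/2$, the limit $\pi(\xi)=\lim_nH_n(\xi_n,0)$ exists, is continuous in $\xi$, and satisfies
$$\|\pi(\xi)-H_n(\xi_n,0)\|\le\eta_n.\tag{8.1}$$
Two consequences will be used. First,
$$\|q-\pi(\xi)\|<\eta_n\ \Longrightarrow\ \|H_n^{-1}(q)-(\xi_n,0)\|<1/4.\tag{8.2}$$
Second, for threads $\xi,\xi'$ and $m\le n$,
$$|\xi_n-\xi'_n|\le2\ \Longrightarrow\ \|\pi(\xi)-\pi(\xi')\|\le2\eta_m+L_m2^{1+m-n}.\tag{8.3}$$

A *tower* is a sequence $K=(K_n)_{n\ge n_0}$ of blocks $K_n\subseteq[0,N_n]$ with $\kappa_n(K_{n+1})=K_n$. Their lengths at least double at each level. Let $[K]$ be the image under $\pi$ of the threads with $\xi_n\in K_n$ for all $n\ge n_0$. By surjectivity, every point of every $K_n$ lies on such a thread. An inverse limit of nonempty compact connected metric spaces is nonempty, compact, and connected (Nadler, 1992, theorem 2.4), so $[K]$ has these properties.

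**Proposition 7.** *For every countable Turing ideal $\mathcal J$, there is $w\in\mathbb R^2$ with $\mathcal I(w)=\mathcal J$.*

**Proof.** Call a tower $K$ *admissible* if the function $n\mapsto K_n$ belongs to $\mathcal J$ and is readable from every point of $[K]$. The recursive tower $([0,N_n])_{n\ge0}$ is admissible.

Let $K$ be admissible, let $X\in\mathcal J$, and let $(\Phi,p)$ be a reader with domain $D$. We construct an admissible $K'$ with $[K']\subseteq[K]$ such that, for every $v\in[K']$:

1. If $(\Phi,p)$ reads a function from $v$, that function belongs to $\mathcal J$.
2. $X$ is $v$-readable.

We first choose a level $n_1$ and a block $K'_{n_1}$ in the interior of $K_{n_1}$ so as to secure property 1.

Suppose that $[K]\subseteq D$. By lemma 1B, one function $h$ is read from all of $[K]$. By equation 8.1,
$$h(x)=\Phi\big(x,H_n(\min K_n,0)\big)$$
for any $n\ge n_0$ with $\eta_n<2^{-p(|x|)}$. Hence $h\le_TK$, so $h\in\mathcal J$. In this case we take any block in the interior of any sufficiently long $K_{n_1}$.

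Otherwise $\pi(\xi)\notin D$ for some thread $\xi$ through $K$. Since $D$ is closed, this point is at positive distance from it. Choose $m$, and then $n_1\ge m$, so that the bound in equation 8.3 for $n=n_1$ is below that distance and $K_{n_1}$ has length at least 3. The interior of $K_{n_1}$ contains a block all of whose points are within 2 of $\xi_{n_1}$. Take it as $K'_{n_1}$. No thread through this block has its image in $D$.

We now code $X$. Given $K'_n$ in the interior of $K_n$, lemma 3 provides two disjoint blocks in the interior of $K_{n+1}$ that map onto $K'_n$. Take the first such pair in a fixed recursive ordering. Let $K'_{n+1}$ be its right block if $n-n_1\in X$, and its left block otherwise. Then $K'$ is a tower, $[K']\subseteq[K]$, and $K'\le_TK\oplus X$, so $K'\in\mathcal J$.

Let $v=\pi(\xi')$, where $\xi'$ is a thread through $K'$. Given $n$, we can compute a precision at which any approximation of $v$ yields both of the following:

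- the blocks $K_{n_1},\dots,K_n$, by admissibility of $K$;
- the numbers $\xi'_{n_1},\dots,\xi'_n$ to within $1/4$, by equation 8.2.

Starting from the fixed block $K'_{n_1}$, we recompute each pair of blocks and select the one nearer to the approximated coordinate. Disjoint blocks are at least 1 apart, so the selection is correct. This recovers $K'_n$ and the first $n-n_1$ bits of $X$. All searches are finite, and we return a default value if one fails, so the procedure is total. Thus $K'$ and $X$ are $v$-readable, which proves admissibility and property 2.

Finally, list the countably many readers and the members of $\mathcal J$. At stage $e$, apply the construction to the $e$th reader and the $e$th member. This gives a decreasing sequence of nonempty compact sets. For any $w$ in their intersection, property 1 gives $\mathcal I(w)\subseteq\mathcal J$, and property 2 gives the reverse inclusion. ∎

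## 9 Conclusion

We have characterized the power of interactive recurrent neural networks over every set of weights, by machines, by limits of monotone functions, and by connected components. We have also identified all the classes that arise. One weight gives the principal Turing ideals, two give the countable ones, and arbitrary sets give all of them.

Super-Turing power thus requires more than a nonrecursive weight. The information in the weights must be accessible at a precision fixed in advance. Proposition 4 locates the source of this restriction, which disappears once the readout can distinguish arbitrarily close activations.

Two questions remain. We have not optimized the polynomial slowdown in theorem 2, and its least possible degree is of interest. Also, proposition 3 relies on the exact saturation of $\sigma$. We do not know whether the same classification holds for smooth sigmoidal networks whose outputs are separated by a margin.
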